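# The Tracy–Widom Law for the Eigenspace of a Spiked Eigenvalue with Large Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the sample eigenspace of a spiked eigenvalue whose multiplicity grows in proportion to the dimension and to the sample size $n$. The largest principal angle between the sample and population eigenspaces measures the operator-norm error of principal component analysis. We prove that it fluctuates on the scale $n^{-2/3}$ according to the Tracy–Widom law, with explicit centering and scaling. The result holds for non-Gaussian real data with white non-spiked spectrum, throughout the region in which the sample spectrum splits. The proof couples the overlap matrix to a Gaussian Gram matrix, with error $O(1/n)$, and then compares resolvents of a spectral projection. As an application, we obtain a test and a confidence ball of asymptotically exact level for the eigenspace.

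## 1. Introduction

Principal component analysis estimates an eigenspace of a population covariance matrix by the corresponding sample eigenspace. When the dimension is comparable to the sample size, the error does not vanish, and inference requires its distribution.

Let $X=(x_{ij})$ be a $p\times n$ random matrix and $T$ a nonrandom $p\times p$ matrix. We consider
$$B=\frac1n TXX^\top T^\top,\qquad \Sigma=TT^\top .$$
The eigenvalues of $B$ are $l_1\ge\dots\ge l_p$, with orthonormal eigenvectors $f_1,\dots,f_p$. In the spiked model of Johnstone [14], all but finitely many eigenvalues of $\Sigma$ equal one. Baik, Ben Arous and Péché [5] found the phase transition for the sample spikes, and Bai and Yao [4] derived their fluctuations for any fixed multiplicity.

For eigenvectors, Paul [22] computed the limiting overlap with a population spike. Fluctuations were studied by Bao et al. [6], and for generalized spiked models by Pu, Zhang, Hu and Bai [23] and Yin and Zhou [27]. Wang, Yang and Han [26] test a given direction while allowing the number of spikes to grow.

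Less is known about eigenspaces of large dimension. Mestre [20] found the limits of linear functionals of their projections, and Allez and Bouchaud [1] studied principal angles by perturbation theory. The distributional results of Koltchinskii and Lounici [18] and Silin and Fan [24] concern regimes in which the sample eigenspace is consistent. Johnstone [15] proved a Tracy–Widom law for an extreme angle between independent, uniformly distributed subspaces, where there is no signal.

The limiting variance stated in [23] decreases with the multiplicity of the spike, which is held fixed there. This suggests a question: *what are the scale and the law of the fluctuations of the eigenspace when the multiplicity is of order $n$?* To our knowledge, no limit distribution for the operator-norm error is known in this regime. Our contributions are the following.

- We prove a Tracy–Widom limit for the largest principal angle, down to the threshold at which the sample spectrum splits. The limit does not depend on the third or fourth moment of the data, or on the singular vectors of $T$.
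- For Gaussian data and every multiplicity, we approximate the whole overlap matrix by an explicit Gaussian Gram matrix, with operator-norm error $O(1/n)$.
- We give an asymptotically pivotal statistic for the eigenspace hypothesis of [6, 23] when the rank is of order $n$.

We work under the following assumptions.

**Assumption 1.** The $x_{ij}$ are i.i.d. real variables with a fixed law, mean zero, variance one and finite moments of all orders.

**Assumption 2.** $T$ is real and $\Sigma=I+(\ell-1)P$, where $\ell>1$ is fixed and $P$ is an orthogonal projection of rank $m$. We write $r=p-m$ and $b=1-1/\ell$.

**Assumption 3.** $a_n=m/n\to a>0$ and $c_n=r/n\to c>0$.

**Assumption 4.** $(\ell-1)^{2/3}>(a\ell^2)^{1/3}+c^{1/3}$.

**Remark 1.1.** The function $\psi$ of [23], with the spike now included in the population spectral distribution, is
$$\psi_n(x)=x\Big(1+\frac{a_n\ell}{x-\ell}+\frac{c_n}{x-1}\Big).$$
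Its derivative is concave on $(1,\ell)$, with maximum $1-\{(a_n\ell^2)^{1/3}+c_n^{1/3}\}^3/(\ell-1)^2$. Thus Assumption 4 is the analogue of the condition $\psi'>0$. It holds exactly when the limiting sample spectrum has a gap below the top $m$ eigenvalues [3, 25].

**Remark 1.2.** A spike $\ell\in(0,1)$ is covered by passing to $\Sigma/\ell$ and $I-P$. The case $p>n$ is allowed. Our assumptions on the moments and on the non-spiked spectrum are stronger than those of [23].

Section 2 states the main results and Section 3 applies them. Section 4 contains the proofs, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $C$ is a constant that may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $\xi\prec\alpha$ if $|\xi|\le n^\epsilon\alpha$ w.o.p. for every $\epsilon>0$, uniformly in the parameters present.

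## 2. Main results

Let $F_1=(f_1,\dots,f_m)$ and $\widehat P=F_1F_1^\top$. The principal angles $\theta_1\ge\dots\ge\theta_m$ in $[0,\pi/2]$ are defined by letting $\sin^2\theta_i$ be the eigenvalues of $F_1^\top(I-P)F_1$. In particular, $\sin\theta_1=\|\widehat P-P\|$.

For large $n$, the function $\psi_n$ on $(1,\ell)$ decreases from $+\infty$ to a local minimum $z_-$, increases to a local maximum $z_+$, and then decreases to $-\infty$. For $z\in(z_-,z_+)$, let $x_-(z)<x_0(z)<x_+(z)$ be the three solutions of $\psi_n(x)=z$, and put
$$g_n(z)=1-\frac1b\Big(\frac1{x_-(z)}-\frac1{x_+(z)}\Big).$$
By Lemma 4.3, $g_n$ is strictly convex and has an interior minimizer $z_n$. Define
$$\mu_n=g_n(z_n),\qquad \sigma_n=\Big(\frac{g_n''(z_n)}{2b^2}\Big)^{1/3}.\tag{2.1}$$
These converge to limits $\mu\in(0,1)$ and $\sigma>0$.

Let $(\mathfrak a_1,\dots,\mathfrak a_k)$ have the limiting law of $(n^{2/3}(\lambda_i-2))_{i\le k}$, where the $\lambda_i$ are the largest eigenvalues of an $n\times n$ GOE matrix with limiting spectrum $[-2,2]$. The law of $\mathfrak a_1$ is the Tracy–Widom law $\mathrm{TW}_1$.

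**Theorem 2.1.** *Suppose that Assumptions 1–4 hold. For every fixed $k$,*
$$\Big(\frac{n^{2/3}(\sin^2\theta_i-\mu_n)}{\sigma_n}\Big)_{i\le k}\xrightarrow{D}(\mathfrak a_i)_{i\le k}.$$
*In particular, $n^{2/3}(\|\widehat P-P\|^2-\mu_n)/\sigma_n\xrightarrow{D}\mathrm{TW}_1$.*

**Remark 2.2.** For example, if $\ell=4$, $a_n=7/27$ and $c_n=2/27$, then $z_n=10/9$, $x_-=4/3$ and $x_+=2$. This gives $\mu_n=2/3$ and $\sigma_n^3=352$.

The second result explains the origin of the limit. It does not use Assumptions 3 and 4. The signs of the $f_i$ are chosen independently and uniformly.

**Theorem 2.3.** *Let $X$ be standard Gaussian, let Assumption 2 hold, and fix $\tau\in(0,1/3)$ with $b\ge\tau$ and $1\le m<p\le n/\tau$. Condition on $l_1,\dots,l_p$, and suppose that $l_1\le1/\tau$ and $l_m-l_{m+1}\ge\tau$. Let $Z$ be the $m\times r$ matrix with independent entries*
$$Z_{ij}\sim N\Big(0,\frac1{nb(l_i-l_j)}\Big),\qquad i\le m<j.\tag{2.2}$$
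*If $\mathbb P(\|Z\|\le1-3\tau)\ge1/2$, then for $n\ge C$ there is a coupling such that*
$$\|F_1^\top(I-P)F_1-ZZ^\top\|\le C/n$$
*with probability at least $1-e^{-n/C}$. Here $C$ depends only on $\tau$.*

**Remark 2.4.** The complex analogue of $ZZ^\top$ is the generalized Wishart matrix of Borodin and Péché [7]; see also Dieker and Warren [10]. Its largest eigenvalue is distributed as a last passage time.

**Remark 2.5.** Theorem 2.3 also applies, with probability tending to one, when $m\ge2$ is fixed and $\ell>1+\sqrt c$. Indeed, $\|Z\|^2$ then tends to $c\ell/\{(\ell-1)(\ell-1+c)\}<1$. Hence
$$1-\|Pf_i\|^2=\sum_jZ_{ij}^2+O_P(1/n).$$
Given the eigenvalues, these sums are independent and asymptotically normal on the scale $n^{-1/2}$. Their means for $i=1,2$ differ by $(\kappa+o_P(1))(l_1-l_2)$ with $\kappa>0$, and $\sqrt n(l_1-l_2)$ has a positive limit in law [4]. The limit of $\sqrt n(\|Pf_1\|^2-\|Pf_2\|^2)$ therefore has positive mean. The two overlaps cannot both have centered normal limits about a common center, so [23, Theorem 2.2] needs modification for multiple spikes.

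## 3. Statistical inference

Given a projection $P_0$ of rank $m$, consider
$$H_0:P=P_0\qquad\text{vs}\qquad H_1:P\ne P_0 .$$
Estimate the spike by $\hat\ell=1+(\operatorname{tr}B-p)/m$, and let $\hat\mu_n,\hat\sigma_n$ be given by (2.1) with $\hat\ell$ in place of $\ell$. They are well defined with probability tending to one. Set
$$\mathcal T=n^{2/3}\big(\|\widehat P-P_0\|^2-\hat\mu_n\big)/\hat\sigma_n .$$

**Corollary 3.1.** *Under Assumptions 1–4 and $H_0$, $\mathcal T\xrightarrow{D}\mathrm{TW}_1$. If $t_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\mathrm{TW}_1$, the set of rank-$m$ projections*
$$\big\{P':\ \|P'-\widehat P\|^2\le\hat\mu_n+n^{-2/3}\hat\sigma_nt_{1-\alpha}\big\}$$
*contains $P$ with probability tending to $1-\alpha$.*

This confidence ball controls all directions of the eigenspace simultaneously, and no fourth moment has to be estimated.

## 4. Proofs of the main results

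### 4.1. Preliminary lemmas

Let $\nu_n$ be $p/n$ times the generalized Marčenko–Pastur law associated with $p/n$ and $\Sigma$, and let $\nu$ be its limit. We recall the following facts [3, 25]. The Stieltjes transform of $\nu_n$ is $\underline m(z)+(1-p/n)/z$, where $\psi_n(-1/\underline m(z))=z$. The interval $(z_-,z_+)$ is a gap of $\nu_n$, on which $\underline m=-1/x_0$. The density of $\nu$ vanishes no faster than a square root, so
$$\int(x-t)^{-2}\,\nu(dt)=\infty\qquad\text{for all }x\in\operatorname{supp}\nu.\tag{4.1}$$

The first two lemmas collect published results.

**Lemma 4.1.**

(i) [3] *With probability tending to one, $n^{-1}\sum\delta_{l_i}$ is within $o(1)$ of $\nu$ in the bounded Lipschitz distance, every $l_i$ is within $o(1)$ of $\operatorname{supp}\nu$, and exactly $m$ of the $l_i$ lie above the midpoint of the gap. For Gaussian $X$ this holds w.o.p., by Gaussian concentration.*

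(ii) ([21] and Gaussian concentration) *For Gaussian $X$, $\operatorname{tr}f(B)-n\int f\,d\nu_n\prec1$, uniformly over bounded subsets of $C_c^\infty(\mathbb R)$.*

(iii) [8] *Let $H=n^{-1/2}\begin{pmatrix}0&TX\\ (TX)^\top&0\end{pmatrix}$. The Hausdorff distance between its spectrum and that of its Gaussian counterpart is $o(1)$ w.o.p., uniformly over entry laws with given moment bounds.*

**Lemma 4.2** (Alt [2]; Ding and Yang [11]). *Let $m,r\asymp n$. Let $Z$ be an $m\times r$ matrix with independent centered real Gaussian entries, of variances $s_{ij}\in[1/(Cn),C/n]$. Suppose that the rows $S_i$ of $(s_{ij})$ satisfy*
$$\lim_{\epsilon\downarrow0}\ \inf_n\ \min_i\ \frac1n\sum_{i'}\frac1{\epsilon+n\|S_i-S_{i'}\|^2}=\infty,\tag{4.2}$$
*and that the columns do too. For $\zeta\in\mathbb C^+$, let $\xi_i(\zeta)\in\mathbb C^+$ solve*
$$-1/\xi_i=\zeta-\sum_js_{ij}\tilde\xi_j,\qquad 1/\tilde\xi_j=1+\sum_is_{ij}\xi_i.\tag{4.3}$$
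*Then $\sum_i\xi_i$ is the Stieltjes transform of a compactly supported measure of mass $m$. At its upper edge $\lambda_+$, the density is asymptotic to $\pi^{-1}\varpi\sqrt{\lambda_+-x}$ for some $\varpi>0$, and*
$$\big(\varpi^{2/3}(\lambda_i(ZZ^\top)-\lambda_+)\big)_{i\le k}\xrightarrow{D}(\mathfrak a_i)_{i\le k}.$$
*Moreover, for $E=\lambda_++o(1)$ and $n^{-0.9}\le\eta\le1$, the local law gives*
$$n^{-1}\operatorname{Im}\operatorname{tr}(ZZ^\top-E-\mathrm i\eta)^{-1}\prec\sqrt{|E-\lambda_+|+\eta}+(n\eta)^{-1}.\tag{4.4}$$

**Lemma 4.3.** *On $(z_-,z_+)$ we have $g_n(z)=b^{-1}\int|t-z|^{-1}\nu_n(dt)$. Moreover, $g_n''>0$ and $g_n$ has an interior minimizer.*

*Proof.* Put $w_\pm=-1/x_\pm$ and
$$h(w)=\psi_n(-1/w)=-\frac1w+\frac{a_n}{w+1/\ell}+\frac{c_n}{w+1}.$$
This rational map has degree three, so it has four critical points on the Riemann sphere. Two lie in $(-1,-1/\ell)$. The signs at the poles give one more in $(-1/\ell,0)$, and one on the real arc from $0$ through $\infty$ to $-1$. All critical values are therefore real, and the inverse branches of $h$ are analytic in the upper and lower half-planes.

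The branch $w_+$ is real analytic on $(-\infty,z_+)$. Hence it extends to $\mathbb C\setminus[z_+,\infty)$, and it tends to $-1/\ell$ at infinity. Likewise, $w_-$ extends to $\mathbb C\setminus(-\infty,z_-]$ and tends to $-1$.

Let $M_\pm$ be the Stieltjes transforms of the parts of $\nu_n$ above and below the gap. The three roots of $h(w)=z$ have sum $-1-1/\ell-(1-p/n)/z$. Therefore
$$M_++w_++1/\ell=-(M_-+w_-+1).$$
The two sides together define an entire function that vanishes at infinity, so both are zero. This gives $M_+-M_-=bg_n$, which is the stated formula, and $g_n''>0$ follows. Finally, $g_n'\to\pm\infty$ as $z\to z_\pm$, because $x_\pm$ then approaches a critical point of $\psi_n$. ∎

### 4.2. Proof of Theorem 2.3

*Step 1: the exact conditional law.* Since $\Sigma^{-1}=I-bP$, the density of $TX$ relative to a standard Gaussian matrix is proportional to $\exp(\frac{nb}2\operatorname{tr}PB)$. Write $B=OLO^\top$ with $L=\operatorname{diag}(l_i)$, choosing the basis of $\ker B$ uniformly. When $\Sigma=I$, the matrix $O$ is Haar distributed and independent of $L$. Hence, given $L$, the projection $\Pi=O^\top PO$ has density proportional to $\exp(\frac{nb}2\operatorname{tr}L\Pi)$ with respect to the invariant measure.

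Under the invariant measure, the range of $\Pi$ is a graph $\{(v,A^\top v):v\in\mathbb R^m\}$, where $A$ has the matrix Cauchy density, proportional to $\det(I+AA^\top)^{-p/2}$. Put $W=(I+AA^\top)^{-1/2}A$. Complex versions of this chart appear in [12, 16]. The diagonal blocks of $\Pi$ are $I-WW^\top$ and $W^\top W$. Thus
$$F_1^\top(I-P)F_1=WW^\top,\qquad \operatorname{tr}L\Pi=\sum_{i\le m}l_i-\sum_{i\le m<j}(l_i-l_j)W_{ij}^2 .$$

Let $d=\min(m,r)$. In terms of the singular vectors and the squared singular values $s_1,\dots,s_d$, Lebesgue measure has Jacobian proportional to
$$\prod_{i<j}|s_i-s_j|\ \prod_is_i^{(p-2d-1)/2}.\tag{4.5}$$
The matrices $W$ and $A$ have the same singular vectors, and squared singular values $s_i$ and $s_i/(1-s_i)$ respectively. The change of variables therefore produces each $1-s_i$ to the power
$$\frac p2-(d-1)-\frac{p-2d-1}2-2=-\frac12 .$$
If $\gamma$ denotes the law of $Z$, the conditional law of $W$ is consequently
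$$\mathbb Q(dW)\ \propto\ \det(I-WW^\top)^{-1/2}\,\mathbf 1\{\|W\|<1\}\,\gamma(dW).\tag{4.6}$$

*Step 2: a coupling in operator norm.* Let $s_*=(1-\tau)^2$. Choose a smooth $\chi\ge0$ on $[0,\infty)$ that equals $-\frac12\log(1-s)$ on $[0,s_*]$ and is constant on $[1,\infty)$. Let $\mathbb Q_\chi\propto e^{\operatorname{tr}\chi(WW^\top)}\gamma$, and write $L=\operatorname{diag}(L_1,L_2)$ with $L_1$ of size $m$. The laws $\gamma$ and $\mathbb Q_\chi$ are stationary for the Langevin equations
$$\begin{aligned}dZ_t&=-nb(L_1Z_t-Z_tL_2)\,dt+\sqrt2\,d\beta_t,\\ dW_t&=-nb(L_1W_t-W_tL_2)\,dt+2\chi'(W_tW_t^\top)W_t\,dt+\sqrt2\,d\beta_t .\end{aligned}$$
Start both in their stationary laws, and drive them by the same matrix Brownian motion $\beta$.

The linear part generates the semigroup $Y\mapsto e^{-nbtL_1}Ye^{nbtL_2}$, which contracts the operator norm by the factor $e^{-nb\tau t}$. The additional drift has operator norm at most $C$. By Duhamel's formula,
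$$\|W_t-Z_t\|\le e^{-nb\tau t}\|W_0-Z_0\|+C/n .$$
A subsequential weak limit as $t\to\infty$ couples $\mathbb Q_\chi$ and $\gamma$ with $\|W-Z\|\le C/n$ almost surely.

Let $N$ be the number of $s_i$ exceeding $s_*$. If $N\ge k$, then $Z$ has $k$ singular values above $1-2\tau$. Its Frobenius distance from $\{\|\cdot\|\le1-3\tau\}$ is then at least $\tau\sqrt k$. Gaussian concentration gives
$$\mathbb Q_\chi(N\ge k)\le e^{-nk/C},\qquad k\ge1.\tag{4.7}$$

*Step 3: the singularity of the weight.* In the unit ball, fix the singular vectors and all but one of the unordered $s_i$. By (4.5), the $\gamma$-density of the remaining variable is $|\pi(s)|\varrho(s)$, where $\pi$ is a polynomial of degree less than $d$ and $|(\log\varrho)'|\le Cn$ on $\mathcal I=[1-1/n,1]$. Markov's polynomial inequality gives $\sup_{\mathcal I}|\pi|\le8d^2n\int_{\mathcal I}|\pi|$. Therefore
$$\int_{\mathcal I}(1-s)^{-1/2}|\pi|\varrho\,ds\le Cn^{5/2}\int_{\mathcal I}|\pi|\varrho\,ds .$$
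On $(s_*,1-1/n)$ the weight $(1-s)^{-1/2}$ is at most $n^{1/2}$. So replacing the weight by $n^3$ on $(s_*,1)$, one variable at a time, can only increase the normalizing integral in (4.6).

The unnormalized densities of $\mathbb Q$ and $\mathbb Q_\chi$ agree on $\{N=0\}$, and $\chi\ge0$. By (4.7),
$$\mathbb Q(N=0)\ge\frac{\mathbb Q_\chi(N=0)}{\int n^{3N}d\mathbb Q_\chi}\ge1-e^{-n/C}.$$
The two laws have the same conditional law on $\{N=0\}$, so their total variation distance is at most $e^{-n/C}$. Together with Step 2, this proves the theorem. ∎

### 4.3. Proof of Theorem 2.1 for Gaussian data

Define
$$g(z)=\frac1{nb}\Big(\sum_{i\le m}\frac1{l_i-z}+\sum_{j>m}\frac1{z-l_j}\Big).$$
This function is strictly convex on $(l_{m+1},l_m)$. Let $z^*$ be its minimizer there.

**Lemma 4.4.** *For the variances (2.2), almost surely $\lambda_+=g(z^*)$ and $\varpi=nb\sqrt{2/g''(z^*)}$.*

*Proof.* We use the factorization familiar from Chandrasekhar's $H$-equation [9]. Set
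$$U(z)=1+\frac1{nb}\sum_{i\le m}\frac{\xi_i}{l_i-z},\qquad V(z)=\zeta-\frac1{nb}\sum_{j>m}\frac{\tilde\xi_j}{z-l_j}.$$
Equations (4.3) say that $\xi_iV(l_i)=-1$ and $\tilde\xi_jU(l_j)=1$. Comparing residues and values at infinity gives
$$U(z)V(z)=\zeta-g(z).$$
The numbers $l_1,\dots,l_m$ are almost surely distinct. Write $U(z)=\prod_{i\le m}(z-y_i)/(z-l_i)$. Each $y_i$ solves $g(y)=\zeta$, and expansion at infinity yields
$$\sum_i\xi_i=nb\sum_{i\le m}(y_i-l_i).\tag{4.8}$$

For real $\zeta\ge g(z^*)$, the equation $g(y)=\zeta$ has a root between any two consecutive distinct poles on the same side of the gap. It has two more in the gap, counted with multiplicity. By degree, these are all the roots, and those outside the gap are simple.

As $\zeta\to\infty$ we have $\xi_i\to0$, so $y_i\to l_i$. Thus the $y_i$ are the $m$ largest roots. By analytic continuation, (4.8) is real analytic on $(g(z^*),\infty)$. At $\zeta=g(z^*)$, the roots $y_1,\dots,y_{m-1}$ remain real analytic, while
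$$y_m=z^*+\sqrt{2(\zeta-g(z^*))/g''(z^*)}+O(|\zeta-g(z^*)|).$$
Stieltjes inversion completes the proof. ∎

By Lemmas 4.1 and 4.3, $g-g_n$ and its first two derivatives are $\prec n^{-1}$ on compact subintervals of the limiting gap. Convexity and Lemma 4.4 give, w.o.p.,
$$|\lambda_+-\mu_n|\le n^{-0.9},\qquad \varpi^{2/3}=(1+o(1))\,n^{2/3}/\sigma_n.\tag{4.9}$$
Let $\mathcal G_n$ be the set of spectra satisfying (4.9) and Lemma 4.1(i), with deterministic $o(1)$ terms.

On $\mathcal G_n$, the variances (2.2) are of order $1/n$, and $n\|S_i-S_{i'}\|^2\le C(l_i-l_{i'})^2$. Fix $\epsilon$. The lower limit, as $n\to\infty$, of the minimum in (4.2) is at least
$$\min_x\int\frac{\nu(dt)}{\epsilon+C(x-t)^2},$$
where $x$ and $t$ range over the part of $\operatorname{supp}\nu$ above the gap. By (4.1) and Dini's theorem, this tends to infinity as $\epsilon\downarrow0$. For each fixed $n$, the minimum in (4.2) is monotone in $\epsilon$ and at least $1/(n\epsilon)$. This proves (4.2), and the columns are treated in the same way.

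Lemma 4.2 therefore applies along every sequence of spectra in $\mathcal G_n$, and hence uniformly on $\mathcal G_n$. Since $\mu<1$, Theorem 2.3 applies with some $\tau>0$. It gives $\sin^2\theta_i=\lambda_i(ZZ^\top)+O(1/n)$ for all $i$, w.o.p. With (4.9), this proves Theorem 2.1 for Gaussian data.

By (4.4), we also obtain, for $E=\mu_n+O(n^{-2/3})$ and $n^{-0.9}\le\eta\le1$,
$$\frac1n\sum_i\frac{\eta}{(\sin^2\theta_i-E)^2+\eta^2}\prec\sqrt\eta+n^{-1/3}+\frac1{n\eta}.\tag{4.10}$$

### 4.4. Proof of Theorem 2.1 in general

We adapt the Green function comparison of Erdős, Yau and Yin [13] and the self-consistent comparison of Knowles and Yin [17]. Our matrix is not a polynomial in the data, so we first find a family of resolvent products that is closed under differentiation.

**Setting.** Let $X^0$ be an independent standard Gaussian matrix, and put $X^t=\sqrt t\,X+\sqrt{1-t}\,X^0$. All estimates below are uniform in $t\in[0,1]$. Build $H$ from $X^t$ as in Lemma 4.1(iii), and let $G(z)=(H-z)^{-1}$.

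Fix a circle $\mathcal C$, symmetric about the real axis. It crosses the axis at the square root of a point of the limiting gap, and again to the right of the limiting spectrum of $H$. By Lemma 4.1, $\|H\|+\sup_{\mathcal C}\|G\|\le C$ w.o.p. Put
$$J=\begin{pmatrix}I-P&0\\0&0\end{pmatrix},\qquad K=-\frac1{\pi\mathrm i}\oint_{\mathcal C}JG(z)J\,dz .$$
Then $0\le K\le I$. When $\mathcal C$ encloses exactly $\sqrt{l_1},\dots,\sqrt{l_m}$, the only nonzero block of $K$ is $(I-P)\widehat P(I-P)$. The nonzero eigenvalues of $K$ are then the nonzero $\sin^2\theta_i$. This happens w.o.p. for $t=0$, and with probability tending to one for $t=1$.

Fix $E=\mu_n+O(n^{-2/3})$ and the parameters
$$\eta_0=n^{-0.68},\qquad q=n^{-0.3},\qquad\Psi=n^{-0.31},\qquad\delta=10^{-3}.$$
For $\eta\in[\eta_0,1]$, let $R=R_\eta=(K-E-\mathrm i\eta)^{-1}$. Let $\mathfrak F$ consist of the matrices
$$G(z),\qquad G(z)JRJG(z'),\qquad G(z)J\bar RJG(z'),\qquad z,z'\in\mathcal C .$$
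This family is closed under transposition and complex conjugation. Bounds that hold w.o.p. for fixed $z,z'$ hold simultaneously on $\mathcal C$, by a net argument.

Below, $u$ and $v$ are deterministic real vectors of bounded norm, and $F_{uv}=u^\top Fv$. In subscripts, $i$ and $j$ stand for $\mathbf t_i=(Te_i,0)$ and $\mathbf e_j=(0,e_j)$.

Let $\partial=\partial_{ij}$ be the derivative in $x^t_{ij}/\sqrt n$. Then $\partial H=\Delta:=\mathbf t_i\mathbf e_j^\top+\mathbf e_j\mathbf t_i^\top$ and $\partial G=-G\Delta G$. For $F(z,z')=G(z)JRJG(z')$, and likewise with $\bar R$,
$$\partial F(z,z')=-G(z)\Delta F(z,z')-F(z,z')\Delta G(z')-\frac1{\pi\mathrm i}\oint_{\mathcal C}F(z,w)\Delta F(w,z')\,dw.\tag{4.11}$$
By a *mixture* we mean an integral against a complex measure of bounded variation that does not depend on $i,j$. By (4.11), $\partial^kF_{uv}$ is a mixture of products of $k+1$ entries of members of $\mathfrak F$. Two of these are *ends*, of the form $F_{ui}$ or $F_{uj}$ (or with $v$ for $u$). The others are *links*, of the form $F_{ii}$, $F_{jj}$ or $F_{ij}$. Each of $i$ and $j$ occurs exactly $k$ times.

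The cumulant expansion [19] gives
$$\frac d{dt}\mathbb E\Phi=\sum_{k=3}^{k_0}\frac{\kappa_kt^{k/2-1}}{2(k-1)!}\,n^{-k/2}\sum_{i,j}\mathbb E\,\partial_{ij}^k\Phi+\mathcal R,\tag{4.12}$$
where the $\kappa_k$ are the cumulants of $x_{11}$. Two technical points arise in using it.

First, every $\Phi$ is tacitly multiplied by $\chi_0(\operatorname{tr}f_0(H))$. Here $f_0\ge0$ is smooth, has compact support away from the limiting spectrum, and equals one near $\mathcal C\cap\mathbb R$. The smooth function $\chi_0$ equals one near $0$ and vanishes on $[1/2,\infty)$. Each derivative of the product is bounded by a power of $n$. The cutoff is w.o.p. identically one when a variable $x^t_{ij}/\sqrt n$ moves by at most $n^{-1/3}$.

Second, up to negligible events, $\mathcal R$ is controlled by $n^{2-(k_0+1)/2}$ times the supremum of $|\partial^{k_0+1}\Phi|$ over such moves. Whenever we use (4.12), all entries $F_{uv}$ are $\prec n^{2\delta}$. Let $M\ge1$ be the maximum of $1$ and the moduli of all entries indexed by $u,v,\mathbf t_i,\mathbf e_j$. By (4.11), $|\partial M|\le CM^2$, so $M$ at most doubles during the move. Hence $\mathcal R=O(n^{-D})$ once $k_0$ is large enough.

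**Lemma 4.5.** *Uniformly in $\eta\in[\eta_0,1]$, $z\in\mathcal C$ and $F\in\mathfrak F$:*

(A) $\;Q_u:=u^\top G(\bar z)J(\operatorname{Im}R)JG(z)u\prec\sqrt\eta+q$;

(B) $\;F_{uv}\prec q$ *whenever* $v\in\{0\}\oplus\mathbb R^n$ *and* $u\perp v$.

*Proof.* We use the two inequalities
$$\|Fu\|^2\le C\Big(1+\eta^{-1}\sup_{\mathcal C}Q_u\Big),\qquad |R_\eta|\le C\sum_{k\ge0:\ 2^k\eta\le1}\operatorname{Im}R_{2^k\eta}.\tag{4.13}$$
The first follows from $R^*R=\eta^{-1}\operatorname{Im}R$, and the second from the spectral theorem.

*Step 1: the case $t=0$.* The law of $H$ is invariant under orthogonal transformations of each of $\operatorname{Ran}P$, $\ker P$ and $\mathbb R^n$. These spaces have dimensions of order $n$, and the transformations commute with $J$. Rotate the three components of $u$ at random. Since $Q_u$ is a nonnegative quadratic form, this gives $Q_u\prec n^{-1}\operatorname{Im}\operatorname{tr}R$. Now (A) follows from (4.10), because the zero eigenvalues of $K$ contribute $O(\eta)$.

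For (B), apply a random orthogonal transformation of $\mathbb R^n$ that fixes $u$. By (A) and (4.13), $F_{uv}\prec n^{-1/2}\|F^\top u\|\prec\Psi$.

*Step 2: a priori bounds.* For general $t$, (A) is trivial at $\eta=1$. We decrease $\eta$ by factors of $n^\delta$, which takes a bounded number of steps. Suppose that (A) holds at all scales above $\min(1,n^\delta\eta)$. Since $\eta\operatorname{Im}R_\eta$ increases with $\eta$, (A) holds down to $\eta$ with an extra factor $n^{2\delta}$.

By (4.13) and the Cauchy–Schwarz inequality, the matrices $\tilde F=n^{-2\delta}F$ satisfy
$$\tilde F_{uv}\prec1,\qquad\frac1n\sum_i|\tilde F_{ui}|^2+\frac1n\sum_j|\tilde F_{uj}|^2\prec\Psi^2.\tag{4.14}$$
Suppose in addition that $\tilde F_{uv}\prec\Lambda$ for all the pairs in (B), where $q\le\Lambda\le1$. This is true for $\Lambda=1$. Then
$$\tilde F_{ij}\prec\Lambda,\qquad\tilde F_{uj}\prec|u^\top\mathbf e_j|+\Lambda,\qquad\tilde F_{jj}-\tilde F_{j'j'}\prec\Lambda .$$
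The last bound uses the pair $\mathbf e_j\pm\mathbf e_{j'}$ for both $F$ and $F^\top$.

Let $\mathbf 1=n^{-1/2}\sum_j\mathbf e_j$ and $F'\in\mathfrak F$. It follows that
$$\frac1n\sum_j\tilde F'_{jj}\tilde F_{uj}\prec\Lambda\Psi+n^{-1/2}|\tilde F_{u\mathbf 1}|,\qquad\frac1n\sum_j|\tilde F_{uj}|^3\prec\frac1n+\Lambda\Psi^2\le2\Lambda\Psi^2.\tag{4.15}$$

*Step 3: power counting.* Let $O_1,\dots,O_s$ be entries $F_{uv}$, and let $k=k_1+\dots+k_s\ge3$ with all $k_e\ge1$. We claim that
$$n^{-k/2}\sum_{i,j}\prod_{e=1}^s\partial^{k_e}O_e\prec(\Lambda')^s,\qquad\Lambda'=q+n^{-0.1}\Lambda.\tag{4.16}$$
The left side is of order $n^{2-k/2}$ times an average over $(i,j)$ of a mixture of products, each with $2s$ ends and $k-s$ links. We first estimate it with $\tilde F$ in place of $F$.

- *$k\ge4$ and $s\le k-2$.* Using two ends gives the bound $n^{2-k/2}\Psi^2\le\Psi^{k-2}$.
- *$k\ge4$ and $s\ge k-1$.* At least two of the $k_e$ equal one, so there are two ends at $i$ and two at $j$. The bound is $n^{2-k/2}\Psi^4\le\Psi^k$.
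- *$k=3$, with a link $F_{ij}$.* Then $s\le2$. The average is $\prec\Lambda\Psi^2$ for $s=1$, and $\prec\Lambda\Psi^4$ for $s=2$.
- *$k=3$, with no link $F_{ij}$.* The average factorizes, and each index has one or three ends. The $i$-average is $\prec\Psi$ or $\prec\Psi^2$, respectively. By (4.15), the $j$-average is $\prec\Lambda\Psi+n^{-1/2}$ or $\prec\Lambda\Psi^2$, respectively.

In both cases with $k=3$, the total is
$$\prec n^{1/2}\Psi^s(\Lambda\Psi+n^{-1/2})=\Psi^{s-1}(n^{-0.12}\Lambda+\Psi).$$
Returning from $\tilde F$ to $F$ costs $n^{2\delta(k+s)}\le n^{8\delta\max(s,k-2)}$. Since $8\delta<0.01$, this proves (4.16).

*Step 4: closing the induction.* Let $O$ be an entry as in (B), or let $O=Q_u$, which is a linear combination of two entries. Apply (4.12) to $|O|^{2d}$, where $d$ is any fixed positive integer. The undifferentiated factors do not depend on $(i,j)$, so (4.16) and Young's inequality give
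$$\Big|\frac d{dt}\mathbb E|O|^{2d}\Big|\le C\,\mathbb E|O|^{2d}+C(n^\epsilon\Lambda')^{2d}$$
for every $\epsilon>0$. By Gronwall's inequality and Step 1, the entries in (B) are $\prec\Lambda'$, and $Q_u\prec\sqrt\eta+\Lambda'$. Starting from $\Lambda=1$ and iterating three times gives (A) and (B) at scale $\eta$. ∎

**Comparison of the counting functions.** By Lemma 4.5 and (4.13), the bounds (4.14) and (4.15) now hold for $F$ itself, with $\Lambda=q$. Put
$$\vartheta(x)=\frac12+\frac1\pi\Big(2\arctan x-\arctan\frac x2\Big),\qquad N_E=\operatorname{tr}\vartheta\Big(\frac{K-E}{\eta_0}\Big).$$
The function $\vartheta$ increases from $0$ to $1$, and $|\vartheta(x)-\mathbf 1\{x>0\}|\le C|x|^{-3}$. Also
$$\partial N_E=\pi^{-1}\operatorname{tr}\big[(2\operatorname{Im}R_{\eta_0}-\operatorname{Im}R_{2\eta_0})\,\partial K\big].$$

Let $F^\circ$ denote $F$ with $R$ and $\bar R$ interchanged. Then $\partial N_E$ is a mixture of entries $(F-F^\circ)_{ij}$. By (4.11), $\partial^kN_E$ is a mixture of differences $Y-Y^\circ$, where $Y$ is a product of $k$ links in which each index occurs $k$ times. By (A) and the Cauchy–Schwarz inequality, every entry of $F-F^\circ$ is $\prec q$. Telescoping gives $\partial^kN_E\prec q$ for every $k\ge1$.

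For $k=3$, the product $Y$ has the form $F_{ij}F'_{ij}F''_{ij}$ or $F_{ij}F'_{jj}F''_{ii}$. The first is $\prec q^3$. For the second we use (4.15), together with the bound $F_{i\mathbf 1}\prec q$ from (B). Thus
$$\frac1n\sum_j\partial^3N_E\prec q^2 .$$

Now let $\Phi$ be a smooth function, with bounded derivatives, of finitely many variables $N_E$. In (4.12), the term with $k=3$ is $\prec n^{1/2}q^2=n^{-0.1}$, and the other terms are $\prec q$. Hence the values of $\mathbb E\Phi$ at $t=0$ and $t=1$ differ by $o(1)$.

Finally, let $\mathcal N(E)$ be the number of eigenvalues of $K$ above $E$. For $y=\epsilon n^{-2/3}$ with fixed $\epsilon>0$,
$$\mathcal N(E+y)-e_n\le N_E\le\mathcal N(E-y)+e_n,\qquad e_n=C\eta_0^3y^{-2}\operatorname{Im}\operatorname{tr}R_y .$$
Summing (A) over an orthonormal basis, and using $GG^*\ge I/C$, gives $\operatorname{tr}(J\operatorname{Im}R_y)\prec nq$. The kernel of $J$ contributes $O(ny)$. Therefore
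$$e_n\prec n^{-2.04+4/3+0.7}=n^{-1/150}.$$
The function $\mathcal N$ is integer valued, and $\lambda_i(K)\le E$ if and only if $\mathcal N(E)<i$. So the joint distribution function of the rescaled top eigenvalues at $t=1$ lies, up to $o(1)$, between two $O(\epsilon)$-shifts of the one at $t=0$. The limit found in Section 4.3 is continuous. Letting $\epsilon\downarrow0$ completes the proof. ∎

### 4.5. Proof of Corollary 3.1

We have $\mathbb E\operatorname{tr}B=p+m(\ell-1)$ and $\operatorname{Var}(\operatorname{tr}B)\le Cn^{-1}\operatorname{tr}\Sigma^2=O(1)$. Hence $\hat\ell-\ell=O_P(1/n)$. By Lemma 4.3 and the implicit function theorem, the quantities (2.1) are smooth functions of $(a_n,c_n,\ell)$ near $(a,c,\ell)$. Thus $\hat\mu_n-\mu_n$ and $\hat\sigma_n-\sigma_n$ are $O_P(1/n)$. Both assertions follow from Theorem 2.1 and Slutsky's lemma. ∎

## 5. Conclusion

For a spike whose multiplicity is proportional to the sample size, the operator-norm error of the sample eigenspace has Tracy–Widom fluctuations of order $n^{-2/3}$. The centering and scaling depend only on $m/n$, $p/n$ and the spike, which permits inference without knowledge of the distribution of the data. We have not treated a general non-spiked spectrum, the limit law for $1\ll m\ll n$, or the weak tail condition of [23]. The first of these needs a new idea, since (4.6) uses the fact that $\Sigma$ has two distinct eigenvalues.
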